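# Choosing the variables in Belief Propagation-guided decimation: a barrier at density $2^k/k$ for three classes of rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) guided decimation attacks a $k$-SAT formula by repeatedly selecting a variable and drawing its value from its BP marginal. On random formulae it is known to fail above a clause density of order $2^k/k$ when the variables are taken in random order. We ask whether a better order can help, and allow the selection to be a computationally unbounded function of the formula and of the past.

We prove that the algorithm still fails above a constant times $2^k/k$, with probability $1-e^{-\Omega(n)}$, in three settings: (a) a fraction $f$ of the free variables is fixed between BP runs; (b) the selection is randomized and at most $1/f$ times uniform; (c) each BP run makes at most $\omega$ iterations from zero messages. The constant depends only on $f$, respectively $\omega$. Settings (a) and (c) include the 'most biased variable' rule. Deterministic selection of one variable per run, with unboundedly many iterations, is not covered.

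## I. Introduction

A $k$-SAT formula consists of $m$ clauses over $n$ Boolean variables, each clause being the disjunction of $k$ literals. A decimation algorithm builds an assignment one variable at a time, and makes two decisions at each step:

1. which variable to fix;
2. which value to give it.

Montanari, Ricci-Tersenghi and Semerjian [1] studied the algorithm that makes the first decision uniformly at random, and the second by sampling from the BP marginal. Their tree model led them to a threshold density $\alpha=m/n\approx e\,2^k/k$ for random formulae with large $k$. They closed by noting that the algorithm does better in experiments if strongly biased variables are fixed first, and that this makes it much harder to analyze.

Their remark suggests a broader question. Leave the second decision to BP, and hand the first to a player who sees the whole formula and has unlimited computing power. *How much can the best possible order achieve?* The player may know every solution, but can act only by choosing which marginal is sampled next.

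We show that, for three classes of algorithms, the order cannot move the threshold beyond a constant times $2^k/k$. In the first, variables are fixed in batches. In the second, the selection retains some randomness. In the third, the selection is unrestricted and BP runs for a bounded number of iterations from zero messages.

The main ingredient does not involve BP. Suppose the player also controls the coins, and may give either value a probability as large as $0.55$ at every step. We prove that this player too fails above a constant times $2^k/k$.

Section II reviews earlier work. Section III defines the algorithms, states the two theorems and explains the idea of the proof. Section IV introduces the *shadow formulae* on which the analysis rests, and Section V applies them to BP. Section VI discusses what remains open. The lemmas are proved in the Appendix.

## II. Random $k$-SAT and decimation: Background and related work

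A random formula $F$ has $m=\lfloor\alpha n\rfloor$ clauses, drawn independently and uniformly among the $2^k\binom nk$ possible ones. We fix $k,\alpha$ and let $n\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it has probability $1-e^{-\Omega(n)}$. The rate may depend on the fixed parameters, but not on the selection rule.

Solutions exist up to $\alpha\approx 2^k\log 2$. The unit clause heuristic finds one with probability bounded away from zero up to a constant times $2^k/k$ [2]. The algorithm of [3] reaches $(1-o_k(1))2^k\log k/k$. The known barriers for low-degree algorithms [4] and for basic survey propagation decimation [5] lie at or above this second scale. Related results for sequential local algorithms on NAE-SAT are in [6].

The closest result is due to Coja-Oghlan [7]. He proved that BP decimation *in a fixed or uniformly random order* fails for $\alpha\ge C2^k/k$, whatever the number of iterations, as predicted in [8]. He left the most biased variable rule as an open problem. Our treatment of the BP iteration follows his plan: bound the set of biased variables inductively, using cancellation among weak messages and expansion for strong ones. The new difficulty is to establish such properties when the order depends on the formula. The idealized process, with exact marginals and a fixed order, is analyzed in [9].

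There is good evidence that the order matters. For $k=4$, selecting the most biased variable raises the empirical threshold from about $9.05$ to about $9.24$ [8], [10]. Implementations of survey propagation commonly fix a small fraction of the most biased variables after each run [11], [12]. For $k$-XORSAT, Bhatt, Gupta, Kolossov and Montanari [13] prove that reversing the leaf removal order takes decimation all the way to the clustering threshold. They also report gains from degree-based orders on $4$-SAT. Our theorem excludes an analogue of their XORSAT result for $k$-SAT with large $k$, within the classes considered here.

## III. Decimation with an arbitrary selection rule

### A. Belief propagation

Given a partial assignment, a variable is *fixed* or *free*, and a clause is *alive* if none of its literals is true. The *residual formula* consists of the alive clauses, with their false literals removed.

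The state of BP is a vector of messages $u_{a\to i}\in[0,\infty]$ from clauses to their variables. Let $l$ be the literal of variable $i$ in clause $a$. If $i$ is free, put

$$h_{i\to a}=\sum_{b\ni l,\ b\ne a}u_{b\to i}-\sum_{b\ni\bar l}u_{b\to i},\qquad p_{i\to a}=\frac{1-\tanh h_{i\to a}}2 .$$

If $i$ is fixed, put $p_{i\to a}=1$ when $l$ is false and $p_{i\to a}=0$ when it is true. One *iteration* replaces all messages, in parallel, by

$$u_{a\to i}=-\tfrac12\log(1-\pi_{a\to i}),\qquad \pi_{a\to i}=\prod_{i'\in a\setminus i}p_{i'\to a}.$$

The *BP marginal* makes $l$ true with probability $\frac12+\frac12\tanh\big(\sum_{b\ni l}u_{b\to i}-\sum_{b\ni\bar l}u_{b\to i}\big)$. Expressions $\infty-\infty$ may be resolved by any convention.

### B. Decimation

We consider the algorithms of Table I. The choices in lines 3 and 4 may depend in any way on the formula, on the past and on auxiliary randomness. In place of lines 4 and 5, the algorithm may satisfy a unit clause of the residual formula. We let it continue after a contradiction, so that it always returns a complete assignment.

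```
1: set all messages to 0;
2: repeat n times
3:    optionally make a BP run: apply any number of iterations,
         starting from the stored messages or from 0;
4:    select a free variable i;
5:    draw the value of i from its stored BP marginal;
6: return the assignment.
```
*Table I. BP decimation with a selection rule.*

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $k\geq3$, $\alpha\le2^k$, $f\in(0,1]$ and an integer $\omega\ge1$. Suppose that one of the following holds.*

*(a) After each BP run, at least a fraction $f$ of the free variables is fixed before the next run, and $\alpha\ge C\log(2/f)\,2^k/k$.*

*(b) Given the formula and the past, line 4 selects no variable with probability above $1/(fN)$, where $N$ is the number of free variables, and $\alpha\ge C\log(2/f)\,2^k/k$.*

*(c) Every BP run starts from zero messages and has at most $\omega$ iterations, and $\alpha\ge C\omega\log(2\omega)\,2^k/k$.*

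*Then w.o.p. the output violates at least $m2^{-k}/4$ clauses.*

A uniformly random assignment violates $m2^{-k}$ clauses on average, so the algorithm gains at most a factor four over guessing. Case (b) with $f=1$ recovers the theorem of [7]. With general $f$ it covers a uniform choice among the $fN$ most biased variables. Cases (a) and (b) place no restriction on the number of iterations, and do not require BP to converge.

More generally, a *decimation process* names at each step a free variable and a number $p\in[0,1]$, as arbitrary randomized functions of the formula and the past. A fresh coin then makes the variable true with probability $p$. The step is *fair* if $0.45\le p\le0.55$, and *unfair* otherwise. Fair steps thus form a Santha–Vazirani source [14] whose adversary also chooses the order.

**Theorem 2.** *There are absolute constants $C,\rho>0$ such that the following holds for $C2^k/k\le\alpha\le2^k$. W.o.p., any given decimation process either makes more than $\rho\,\alpha n2^{-k}$ unfair steps, or violates at least $m2^{-k}/4$ clauses.*

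### C. Intuitive picture

Write

$$\bar n=n/k,\qquad \alpha=c\,2^k/k .$$

Suppose that all but $s\bar n$ variables are fixed independently of $F$. The residual formula is then random, with clauses of length of order $s$. For $s\gg\log c$ these clauses are too long to bias BP appreciably. For $s\ll c$ the residual formula is unsatisfiable. When $c$ is large the two ranges overlap, so the algorithm loses all solutions while it is still tossing almost fair coins.

An adaptive order destroys this independence. A union bound over the set of free variables costs about $\log k$ per free variable, and is useless for $c\ll\log k$.

We therefore cut the run into stages, each dividing the number $N$ of free variables by four. A stage has only $e^{O(N)}$ outcomes. By concentration of measure, a modest number of deletions and insertions then makes the residual formula *exactly* random again. We call the repaired formula a shadow.

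The repairs accumulate over about $\log k$ stages. However, almost all repaired clauses are long, and a long clause must survive many coin tosses before it matters. The total effect of the repairs is thus bounded independently of $k$.

## IV. The shadow formulae and their analysis

We use the absolute constants

$$\epsilon=10^{-7},\quad\theta=100\epsilon,\quad M=30,\quad\sigma=10^{-30},\quad\zeta=e^{-8/\sigma},\quad\rho=\zeta/40 ,$$

and omit integer parts. Let $s_j=k4^{-j}$ and $N_j=s_j\bar n$. *Stage $j$* takes the number of free variables from $N_j$ to $N_{j+1}$. Its times include both endpoints, and $R_j$ is the set of free variables at its start. We write $U_t$ for the set of variables fixed by unfair steps up to time $t$.

Let $J$ be the first index with $s_J\le\rho c/2$. Only indices $j\le J$ will occur, so $s_j\ge\rho c/8$. By taking $C$ large, we can assume that **every $s_j$ exceeds any given absolute constant, and that $c\le s_j^2$.** In particular, sums over $g\le j$ of terms such as $1/s_g$ or $e^{-\epsilon s_g}$ are at most twice their last term. Put

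$$\delta_j=e^{-\epsilon s_j},\qquad\kappa_j=\delta_j\bar n,\qquad\beta_j=\delta_j^3\bar n,\qquad\tau_j=\delta_j^{10}.$$

Note that $\delta_{j-1}=\delta_j^4$. We drop the index $j$ when it is clear.

### A. Poisson formulae

We let the number of clauses of $F$ be Poisson with mean $\alpha n$. It equals $m$ with probability $\Omega(n^{-1/2})$, so w.o.p. statements transfer to the original model. On inputs of another size, the algorithm may be taken to use a uniform order and uniform values.

Fix the variables outside a set $R$, independently of $F$. The residual formula has a law $\mathsf P_R$ under which the clauses $b$ on $R$, of lengths $0,\dots,k$, have independent Poisson multiplicities with means

$$\lambda(b)=c\bar n\binom{n-|R|}{k-|b|}\Big/\binom nk .$$

Let $|R|=N=s\bar n$, with $s=s_j$, and let $G\sim\mathsf P_R$. A clause of $G$ is *regular* if its length lies in $[s/10,10s]$. We write $|b\cap E|$ for the number of variables of $b$ in a set $E$.

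Let $\psi(\pi)=-\frac12\log(1-\min\{\pi,\tau\})$. This function is nondecreasing and $1$-Lipschitz, and $\psi(\pi)\le\min\{\pi,\tau\}$. For a function $q$ from the literals on $R$ to $[0,1]$, define

$$S_l(q)=\sum_{b\in G\text{ regular},\ b\ni l}\psi\Big(\prod_{l'\in b\setminus l}q(l')\Big).$$

**Lemma 1.** *W.o.p. $G$ has the following properties.*

*(i) $|G|\le e^{2s}\bar n$, and the irregular clauses satisfy $\sum_b(1+|b|)\le e^{-s/2}\bar n$.*

*(ii) If $s\le c/10$, every assignment violates at least $c\bar n/2$ clauses.*

*(iii) Under every assignment of $3N/4$ variables, at most $3N$ clauses have all but at most $s/100$ of their literals false.*

*(iv) For every $E\subseteq R$ with $|E|\le\zeta N$,*
$$\sum_{b\in G}\big(|b\cap E|-\sigma s\big)_+\le(1+\sigma)|E|+e^{-s}\bar n .$$

*(v) Whenever $q^-\le q^+$ satisfy $\sum_lq^-(l)\le N$ and $w:=\sum_l(q^+(l)-q^-(l))/\bar n\le1$, the following holds for all but $4s^4\delta^4\bar n$ variables. If $l,\bar l$ are the literals of the variable, the four numbers $S_l(q^\pm),S_{\bar l}(q^\pm)$ lie in an interval of length $3cw+2\delta$.*

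By (iv), every set $E$ of at most $\zeta N$ variables satisfies

$$\#\{b\in G:\ |b\cap E|\ge s/1000\}\le4000\,(|E|+e^{-s}\bar n)/s. \tag{1}$$

### B. Repairing the residual formula

The next lemma is an instance of the link between concentration and transportation, which goes back to Marton [15].

**Lemma 2.** *Let $\mathsf P$ be the law of a finite vector of independent Poisson variables with means $\lambda(b)$, and let $\mathsf Q\le e^D\mathsf P$ be a probability measure. For weights $w_b\in(0,1]$, there is a coupling of $X\sim\mathsf Q$ and $Y\sim\mathsf P$ such that, with probability at least $1-e^{-D}$,*
$$\sum_bw_b|X_b-Y_b|\le2\sum_b\lambda(b)w_b^2+3D .$$

Alongside any decimation process we construct *shadows* $G_0=F,G_1,\dots,G_J$, such that **given $R_j$, the formula $G_j$ has law $\mathsf P_{R_j}$.**

Let $Q$ be the partial assignment of $R_j$ made in stage $j$, and let $G'$ be the residual of $G_j$ under $Q$. For any deterministic value of $Q$, that residual has law $\mathsf P_{R_{j+1}}$. Hence

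$$\mathbb P(G'\in\cdot\mid R_j,Q)\le\mathsf P_{R_{j+1}}(\cdot)\big/\,\mathbb P(Q\mid R_j).$$

There are at most $3^{N_j}$ values of $Q$, so w.o.p. the denominator is at least $4^{-N_j}$. In that case take the coupling of Lemma 2, with $D=N_j\log4$ and $w_b=\min\{1,e^{s_j/200-|b|/2}\}$. Otherwise take the independent coupling. Draw $G_{j+1}$ from its conditional law given $G'$, using fresh randomness.

Then $G_{j+1}$ has the required law. The process never sees the shadows, so conditioning on those already drawn does not change the law of its next step.

We view $G_{j+1}$ as obtained from $G'$ by *deleting* surplus copies of clauses and *inserting* missing ones. A clause of a shadow is *fake* if it is, or descends from, an inserted clause. The other clauses descend from distinct clauses of $F$.

A clause of $G_j$, $j<J$, is *marked* at the first of the following times that applies:

- at the start of stage $j$, if it is irregular or has just been inserted;
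- during stage $j$, when it is alive with at most $s_j/100$ free variables;
- at the end of stage $j$, if its residual is deleted.

We follow a marked clause $b$ to the end of the run. Let $r_b$ be the number of its variables not fixed by fair steps, counted at the last time at which $b$ is alive.

**Lemma 3.** *W.o.p., for all $j<J$,*
$$\sum_{b\in G_j\text{ marked}}e^{-r_b/2}\le e^{-s_j/250}\,\bar n .$$

Call $b\in G_j$ *exceptional* if it is irregular, or marked with $r_b<s_j/1000$. Lemmas 1(i) and 3 give

$$\sum_{b\in G_j\text{ exceptional}}(1+|b|)\le e^{-s_j/400}\,\bar n. \tag{2}$$

*Proof of Theorem 2.* Since $c\le k$, there is $j<J$ with $c/40<s_j\le c/10$. Suppose that $|U_n|\le\rho c\bar n$, so that $|U_n|\le\zeta N_j$. By Lemma 1(ii), the output violates at least $c\bar n/2$ clauses of $G_j$.

A violated fake clause descends from a clause $b$ that was inserted in some $G_g$, $g\le j$, and is alive at the end. Thus $r_b=|b\cap U_n|$, and either $b$ is exceptional or $|b\cap U_n|\ge s_g/1000$. By (1) and (2), the number of violated fake clauses is at most

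$$\sum_{g\le j}\Big[e^{-s_g/400}\bar n+\frac{4000(\zeta s_j+1)\bar n}{s_g}\Big]\le\bar n .$$

So at least $c\bar n/2-\bar n\ge m2^{-k}/4$ clauses of $F$ are violated. ∎

## V. Belief propagation along the run

It remains to show that BP decimation makes few unfair steps. We prove by induction on $j\le J$ that w.o.p.

$$|U_t|\le\kappa_g\quad\text{at the end of every stage }g<j. \tag{$H_j$}$$

### A. Expansion and short clauses

Fix $j<J$, and let $F_j$ be the set of clauses of $F$ alive at the start of stage $j$. The *generation* $g(a)$ of $a\in F_j$ is the largest $g\le j$ such that $a$ reached $G_g$ without being deleted. Thus $a$ has a copy in each of $G_0,\dots,G_{g(a)}$. Denote the last copy by $\hat a$, and view it also as a set of variables. It contains all the free variables of $a$. We call $a$ regular or exceptional if $\hat a$ is.

If $g(a)<j$, then $\hat a$ is marked. If $\hat a$ is never marked, it has more than $s_j/100$ free variables whenever it is alive in stage $j$. Consequently, if $a$ is not exceptional and is alive at a time $t$ of stage $j$, then

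$$\text{at least }s_{g(a)}/1000\text{ variables of }\hat a\text{ are free or lie in }U_t. \tag{3}$$

For $A\subseteq F_j$, define its size and its excess by

$$\|A\|=\sum_{a\in A}s_{g(a)},\qquad\operatorname{ex}(A)=\sum_{a\in A}|\hat a|-\Big|\bigcup_{a\in A}\hat a\Big| .$$

Each shadow is an expander by Lemma 1(iv). The next lemma shows that clauses of different generations also expand jointly.

**Lemma 4.** *W.o.p. the following holds for every $j<J$ satisfying $(H_j)$ and every $y\in[\beta_j,\bar n]$. Every set $A\subseteq F_j$ of regular clauses with $\|A\|\le y$ has $\operatorname{ex}(A)\le\epsilon y$.*

From now on assume $(H_j)$, and the conclusions of Lemmas 1, 3 and 4 for all shadows. A time $t$ of stage $j$ is *good* if $|U_t|\le\kappa$.

We set aside the variables of short clauses in an increasing set $T_t$. Begin the stage with $T=\emptyset$. At each time $t$, as long as some alive $a\in F_j$ has between $1$ and $\theta s_{g(a)}$ free variables outside $T$, add these variables to $T$. Call the result $T_t$. It is determined by the past, and it contains the variable of every unit clause.

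**Lemma 5.** *At every good time, $|T_t|\le\kappa/10$.*

### B. One iteration

Let $I$ be an interval of at most $\kappa$ good times, and let $u^t$, $t\in I$, be message vectors. We call this family *$\eta$-tame* if there exist

- a set $A\subseteq F_j$ of regular clauses with $\|A\|\le\beta$,
- a set $B$ of at most $\epsilon\beta$ variables,
- reference fields $h_l=-h_{\bar l}\in[-0.01,0.01]$,

all independent of $t$, with the following property. For every $t\in I$ and every variable $i\notin T_t\cup B$ that is free at time $t$, with literals $l,\bar l$, we have $u^t_{a\to i}\le\tau$ for all $a\notin A$, and

$$\Big|\sum_{a\ni l,\ a\notin A}u^t_{a\to i}-\sum_{a\ni\bar l,\ a\notin A}u^t_{a\to i}-h_l\Big|\le\eta .$$

Say that a variable is *stray* at time $t$ if it is free, lies outside $T_t$, and has a marginal outside $[0.45,0.55]$. If $\eta\le s^{-2}$, stray variables lie in $B\cup\bigcup_{a\in A}\hat a$. Hence

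$$\text{at most }11\beta\text{ variables are stray at some time of }I. \tag{4}$$

**Lemma 6.** *Let $\delta\le\eta\le s^{-2}$, and let $(u^t)_{t\in I}$ be $\eta$-tame. Apply one iteration to each $u^t$, using the partial assignment at time $t$. The resulting family is $s^4\eta$-tame, with zero reference fields.*

*Proof of Theorem 1.* For $C$ large, the hypotheses give $\delta\le f$ in cases (a) and (b), and $\delta\le s^{-4\omega-2}$ in case (c), in every stage.

We first check that the stored vector, viewed as a family with $I=\{t\}$, is $\delta$-tame at every good time.

- The zero vector is $\delta$-tame.
- Tameness persists when a variable is fixed within a stage.
- After an iteration the vector is $s^4\delta$-tame with zero reference fields, and $s^4\delta\le0.01$. Taking the actual fields from clauses outside $A$ as references makes it $\delta$-tame again.
- On entering stage $j$, move the old set $T$ and the variables of the old set $A$ into $B$, and take $A=\emptyset$. Then $|B|\le\kappa_{j-1}\le\epsilon\beta_j$.

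Now consider the steps of stage $j$ that start at good times. An unfair one fixes either a variable of $T_t$ or a stray variable. By Lemma 5 there are at most $\kappa/10$ of the first kind. We claim the same bound for the second kind.

In case (a), at most $2+(\log4)/f\le4/f$ stored vectors are used during the stage. While a vector is stored, its set of stray variables can only shrink. By (4), the count is at most $44\beta/f\le44\delta\kappa$.

In case (b), a step that starts with at most $11\beta$ stray variables selects one with conditional probability at most $44\beta/(fN_j)$. The count is dominated by a binomial variable of mean at most $33\delta\kappa$, so w.o.p. it is at most $\kappa/10$.

In case (c), split the good times into at most $2s/\delta$ intervals of at most $\kappa$ times. Fix an interval and $r\le\omega$. By Lemma 6, the vectors obtained by $r$ iterations from zero at the times of this interval form an $s^{4r}\delta$-tame family. Apply (4) to each such family, and to the vector inherited from the previous stage. The count is at most $11\beta(2\omega s/\delta+1)\le33\omega s\delta\kappa\le\kappa/10$.

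After any step that starts at a good time, we therefore have $|U_t|\le\kappa_{j-1}+\kappa/5<\kappa$. So all times of the stage are good, which proves $(H_{j+1})$.

Finally, $(H_J)$ bounds the total number of unfair steps by $\bar n+N_J\le\rho c\bar n$. Theorem 2 completes the proof. ∎

## VI. Conclusions and future directions

For fixed $f$ or $\omega$, no selection rule takes the algorithms of Theorem 1 beyond a constant times $2^k/k$. For large $k$ they therefore fall short of [3] by a factor of order $\log k$. The scale $2^k/k$ is attained, because all three classes contain the unit clause heuristic. Our constant $C$ is very large, and the theorem says nothing about $k=3$ or $4$.

The problem posed in [7] is settled here for batches, with any number of iterations. For single variables it is settled for each fixed number of iterations, with a constant that depends on that number. A constant independent of $\omega$ remains open in this last case. We show that few variables are stray at any one time, but with long runs we cannot exclude that a new one is available at every step.

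The proof also needs the values to be sampled. It does not cover rounding each marginal to its likelier value, as is done in many implementations. It would be interesting to treat that variant, and to find the best constant that an adaptive order can achieve.

## Appendix

### Proof of Lemma 1

For nonnegative weights $z(l)$ on the literals of $R$,

$$\sum_b\lambda(b)\prod_{l\in b}z(l)\le c\bar n\exp\Big\{\frac1{\bar n}\sum_lz(l)-s\Big\}. \tag{5}$$

Indeed, let $y_i$ be the sum of the two weights of $i$ if $i\in R$, and let $y_i=1$ otherwise. The left side equals $c\bar n\,\mathbb E\prod_{i\in K}y_i$, with $K$ a uniform $k$-subset of all variables. Maclaurin's inequality bounds this expectation by $(\sum_iy_i/n)^k$.

(i) Taking $z=1$ gives $\mathbb E|G|\le ce^s\bar n$. Taking $z=1/20$ bounds the mean number of clauses shorter than $s/10$ by $20^{s/10}ce^{-0.9s}\bar n\le ce^{-0.6s}\bar n$. For $|b|>10s$ we have $1+|b|\le e^{|b|-9s}$, so $z=e$ bounds the mean contribution of long clauses by $ce^{-4s}\bar n$. Chernoff bounds conclude.

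(ii) A given assignment violates a Poisson number of clauses with mean $c\bar n$. This number is below $c\bar n/2$ with probability at most $e^{-c\bar n/8}$. There are $2^N\le e^{0.07c\bar n}$ assignments.

(iii) Fix the assignment. Take $z=1$ on false literals and $z=1/100$ on the others. The count is Poisson with mean at most $100^{s/100}c\bar n\,e^{(3/4+1/80-1)s}\le\bar n$. It exceeds $3N$ with probability at most $e^{2\bar n-3N}$. There are at most $3^N$ partial assignments.

(iv) Fix $E$ with $|E|=\xi N$, $0<\xi\le\zeta$, and let $X$ be the sum in question. Take $z=1/\xi$ on the literals of $E$ and $z=1$ elsewhere. Then

$$\log\mathbb E\,\xi^{-X}\le\xi^{\sigma s}\sum_b\lambda(b)\xi^{-|b\cap E|}\le\xi^{\sigma s}ce^{3s}\bar n\le\xi N,$$

because $\xi^{\sigma s-1}\le e^{-4s}$. There are at most $(e/\xi)^{\xi N}$ sets of this size. By Markov's inequality, one of them violates the bound with probability at most $(e^2\xi^\sigma)^{\xi N}\xi^{e^{-s}\bar n}\le\exp(-e^{-s}\bar n)$. Sum over the sizes.

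(v) Let $\bar S_l(q)$ be the mean of $S_l(q)$ for deterministic $q$. We first show that w.o.p., for all $q$ with $\sum_lq(l)\le N+\bar n$,

$$\sum_l|S_l(q)-\bar S_l(q)|\le2s^4\delta^5\bar n. \tag{6}$$

Fix $q$ and signs $\chi_l$, and write $\sum_l\chi_lS_l(q)=\sum_{b\in G}\varphi(b)$. We have both $|\varphi(b)|\le10s\tau$ and $|\varphi(b)|\le s\prod_{l\in b}(q(l)+1/s)$. By (5),

$$\sum_b\lambda(b)\varphi(b)^2\le10e^3s^2c\,\tau\bar n\le s^5\tau\bar n .$$

Apply the exponential Markov inequality with parameter $1/(2s\sqrt\tau)$, using $e^x\le1+x+x^2$ for $|x|\le1$. The sum exceeds its mean by $s^4\delta^5\bar n$ with probability at most $e^{-s^3\bar n/4}$.

There are $e^{O(s^2\bar n)}$ choices of the signs and of $q$ on a grid of mesh $e^{-3s}$. Rounding $q$ down to the grid changes the left side of (6) by at most $200s^2e^{-s}\bar n$, by (i). This proves (6). So all but $4s^4\delta^4\bar n$ variables have their four sums within $\delta$ of the corresponding means.

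By symmetry, $\bar S_l=\bar S_{\bar l}$. For $w>0$, consider the polynomial with nonnegative coefficients

$$P(x)=\sum_{b\ni l}\lambda(b)\prod_{l'\in b\setminus l}\big(q^-+x(q^+-q^-)\big)(l').$$

Then $0\le\bar S_l(q^+)-\bar S_l(q^-)\le P(1)-P(0)\le wP(1/w)$. Maclaurin's inequality on the other $n-1$ variables gives $P(1/w)\le c\big(\frac{n+\bar n}{n-1}\big)^{k-1}\le3c$ for large $n$. ∎

### Proof of Lemma 2

Let $d(X,Y)=\sum_bw_b|X_b-Y_b|$ and $v=\sum_b\lambda(b)w_b^2$. Every function $\varphi$ that is $1$-Lipschitz for $d$ satisfies

$$\mathbb E_{\mathsf P}\,e^{\pm(\varphi-\mathbb E_{\mathsf P}\varphi)}\le e^v .$$

To see this, replace coordinate $b$ by a sum of $L$ Bernoulli variables of mean $\lambda(b)/L$, and reveal them one at a time. Each martingale increment is at most $1$ in absolute value, and has conditional variance at most $\lambda(b)w_b^2/L$. Use $e^x\le1+x+x^2$ and let $L\to\infty$.

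Strassen's theorem [16] states that a coupling with $\mathbb P(d>r)\le\gamma$ exists provided that $\mathsf Q(\mathcal A)\le\mathsf P(d(\cdot,\mathcal A)\le r)+\gamma$ for every set $\mathcal A$. Take $r=2v+3D$ and $\gamma=e^{-D}$.

The condition is trivial if $\mathsf Q(\mathcal A)\le e^{-D}$. Otherwise $\mathsf P(\mathcal A)\ge e^{-2D}$. For $\varphi=d(\cdot,\mathcal A)$, the lower tail bound then gives $\mathbb E_{\mathsf P}\varphi\le v+2D$. The upper tail bound gives $\mathsf P(\varphi>r)\le e^{-D}$, as required. ∎

### Proof of Lemma 3

Give a marked clause of $G_j$ the weight $e^{-\ell/2}$, where $\ell$ is its number of free variables when it is marked. We first bound the total weight.

In the coupling at the end of stage $j$, (5) gives

$$\sum_b\lambda(b)w_b^2\le e^{s/100}\,c\bar n\,e^{(2/e-1)s/4}\le\bar n .$$

So w.o.p. the deleted and inserted clauses longer than $s_j/100$ have total weight at most $5N_je^{-s_j/200}$. This covers the clauses first marked by deletion. The same bound for stage $j-1$ covers the regular inserted clauses of $G_j$, since $s_j/10>s_{j-1}/100$. Irregular clauses are covered by Lemma 1(i). Every other marked clause has $\ell=\lfloor s/100\rfloor$, and there are at most $3N$ of them by Lemma 1(iii). The total weight is therefore at most $11Ne^{-s/200}$.

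Next, there is $\Delta=\Delta(k,\alpha)$ such that w.o.p. at most $e^{-s}\bar n$ clauses of $G_j$ contain a variable of degree above $\Delta$. Indeed, there are at most $\xi n$ such variables, with $\xi=e^{2s}/\Delta$. A given set of $\xi n$ variables meets a Poisson number of clauses with mean at most $k\alpha\xi n$. For small $\xi$, its tail at $e^{-s}\bar n$ beats the number $\binom n{\xi n}$ of sets. Discard these clauses, each of which contributes at most $1$ to the sum.

For each remaining marked clause $b$, let $r_b(t)$ count its variables not fixed by fair steps at time $t$. Put $Y_b(t)=5e^{-r_b(t)/2}$ while $b$ is alive, and $Y_b(t)=e^{-r_b/2}$ afterwards. A fair step on a variable of an alive $b$ multiplies $Y_b$, in conditional mean, by at most

$$0.55\,e^{1/2}+0.45/5<1 .$$

Other steps do not increase $Y_b$.

Sum the changes of the $Y_b$ after their marking times. This is a supermartingale with increments at most $5\Delta$ in absolute value. By Azuma's inequality, w.o.p. its final value is at most $e^{-s}\bar n$. At the marking time, $Y_b$ is at most five times the weight of $b$. Hence

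$$\sum_{b\text{ marked}}e^{-r_b/2}\le55Ne^{-s/200}+2e^{-s}\bar n\le e^{-s/250}\bar n .\qquad∎$$

### Proof of Lemma 4

By a union bound it suffices to treat a fixed $j$ and a fixed integer $y$. Let $A_g$ be the part of $A$ of generation $g$. Put $g'=\max\{g-M,0\}$ and $A^g=A_{g'}\cup\dots\cup A_g$. For $g>M$, let $E_g$ be the set of variables of $R_{g'}$ that lie in $\hat a$ for some $a\in A$ of generation below $g'$. Adding the clauses in order of generation gives

$$\operatorname{ex}(A)\le\sum_{g\le j}\operatorname{ex}(A^g)+\sum_{M<g\le j}\ \sum_{a\in A_g}|\hat a\cap E_g|. \tag{7}$$

All sets of variables below have size at most $10\cdot4^M\bar n\le\zeta N_{g'}$, so Lemma 1(iv) applies to them in $G_{g'}$.

*Nearby generations.* All clauses of $A^g$ have copies in $G_{g'}$. Lemma 1(iv), applied to $\bigcup_{a\in A^g}\hat a$, gives

$$\operatorname{ex}(A^g)\le\sigma(4^M+10)\|A^g\|+e^{-s_g}\bar n .$$

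Since $\sum_g\|A^g\|\le(M+1)y$, the first sum in (7) is at most $\epsilon y/4$.

*Distant generations.* For $g>M$, let $K_g$ be the set of regular clauses of $G_{g'}$ with at least $\epsilon s_g/4$ variables in $E_g$. We have $|E_g|\le10y$ and $\sigma s_{g'}\le\epsilon s_g/8$. So Lemma 1(iv) gives $|K_g|\le200y/(\epsilon s_g)$.

Let $O_g\subseteq K_g$ consist of those clauses that are copies of clauses in $A_g$. The second sum in (7) is at most

$$\frac{\epsilon y}4+\sum_g10s_g\big(|O_g|+e^{-s_{g'}/2}\bar n\big),$$

where the last term accounts for copies that are irregular in $G_{g'}$. It therefore suffices to prove

$$\sum_gs_g|O_g|\le\epsilon y/40. \tag{8}$$

Let $W_g$ be the set of variables of $R_{g'}\setminus R_g$ that occur in $O_g$. Each clause of $O_g$ has at least $s_{g'}/10-10s_g\ge s_{g'}/20$ of them. By Lemma 1(iv),

$$s_{g'}|O_g|/40\le2|W_g|+e^{-s_{g'}}\bar n. \tag{9}$$

All the corresponding literals were made false in stages $g',\dots,g-1$. We show that this is too unlikely unless the sets $W_g$ are small.

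List the clauses of each shadow when it is drawn. The *code* of $A$ records, for each $g$, the positions of $A_g$ in the list $G_g$ and the positions of $O_g$ in the sublist $K_g$. Since $\sum_gs_g|A_g|\le y$, the first part takes at most

$$e^{3y}\prod_{g\le j}\big(1+e^{-3s_g}\big)^{e^{2s_g}\bar n}\le e^{4y}$$

values. The second part takes at most $2^y$ values, by the bound on $|K_g|$. So all codes lie in a deterministic set of size at most $e^{5y}$.

Fix a code before the run, ignoring any positions that turn out not to exist. It determines $E_g$, $K_g$ and $O_g$ *by the start of stage $g'$*. Call a step a *test* if it is fair and, for some $g$, it occurs in stages $g',\dots,g-1$ and fixes a variable of a clause of $O_g$. The test is *passed* if it makes all the literals concerned false.

Whether a step is a test is known before its coin is tossed. Each test is passed with conditional probability at most $0.55$. Since $e^{5y}\,0.55^{10y}\le e^{-0.9y}$, w.o.p. no code has $10y$ or more tests and passes them all.

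The code of $A$ passes all its tests. A step lies in at most $M$ of the ranges of stages. By $(H_j)$, at most $\kappa_{g-1}$ variables of $W_g$ were fixed unfairly. Hence

$$\sum_g|W_g|\le10My+2\kappa_{j-1}.$$

Together with (9) and $y\ge\beta_j$, this gives $\sum_gs_g|O_g|\le40(20M+1)4^{-M}y$, which implies (8). ∎

### Proof of Lemma 5

Let $A$ be the set of non-exceptional clauses that have so far contributed to $T$. A clause contributes at most once. So (2) gives $|T|\le\theta\|A\|+\kappa/100$, and it suffices to show that $\|A\|\le2000\kappa$.

Suppose not, and stop just before $\|A\|$ exceeds this value, so that $\|A\|>2000\kappa-k$. Once a clause has contributed, all the variables that were then free in it lie in $T$. By (3) and Lemma 4,

$$\frac{\|A\|}{1000}\le\sum_{a\in A}|\hat a\cap(T\cup U_t)|\le|T|+|U_t|+\operatorname{ex}(A)\le1.1\,\kappa .$$

This is a contradiction for large $n$. ∎

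### Proof of Lemma 6

Let $A,B,(h_l)$ witness tameness. At time $t$, call an edge $(i,a)$ *quiet* if $i$ is free, lies outside $T_t\cup B$, and belongs to no clause of $A\setminus\{a\}$. On a quiet edge with literal $l$ we have $|h_{i\to a}-h_l|\le\eta+\tau\le2\eta$. Hence

$$\Big|p_{i\to a}-\frac{1-\tanh h_l}2\Big|\le\eta,\qquad p_{i\to a}\le e^{-1/2}. \tag{10}$$

*Step 1: the new set of clauses.* Let $A'$ be the set of regular $a\in F_j$ for which at least $\theta s_{g(a)}/2$ variables of $\hat a$ lie in $B\cup\bigcup_{b\in A\setminus\{a\}}\hat b$. This set does not depend on $t$.

Take $A''\subseteq A'$ with $\|A''\|\le\beta$. Each incidence counted in the definition of $A'$ is at a variable of $B$, or at a variable covered at least twice by $A\cup A''$. Variables covered at least twice carry at most $2\operatorname{ex}(A\cup A'')$ incidences. By Lemma 4,

$$\frac\theta2\|A''\|\le|B|+2\operatorname{ex}(A\cup A'')\le5\epsilon\beta .$$

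So $\|A''\|\le\beta/10$. A single clause has size at most $k$, so it follows that $\|A'\|\le\beta$.

Now let $a\notin A'$ be regular and alive at time $t$, with a free variable $i\notin T_t$. By the definition of $T_t$, it has more than $\theta s_{g(a)}$ free variables outside $T_t$. More than $\theta s_{g(a)}/2$ of its edges are therefore quiet, and (10) gives

$$\pi_{a\to i}\le e^{1/2-\theta s_{g(a)}/4}\le\tau_{g(a)}\le\tau. \tag{11}$$

In particular, its new message to $i$ equals $\psi(\pi_{a\to i})$. Clauses that are not alive send $0$ to free variables.

*Step 2: bounds valid throughout $I$.* Let $X$ consist of $T_t\cup U_t$ at the last time of $I$, the set $B$, the sets $\hat a$ for $a\in A$, and the variables fixed during $I$. Then $|X|\le3\kappa$. Define $q^\pm$ on the literals of $R_j$ as follows.

- On variables of $X$, put $q^-=0$ and $q^+=1$.
- On other fixed variables, let $q^-(l)=q^+(l)$ be the indicator that $l$ is false.
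- On other free variables, put $q^\pm(l)=(1-\tanh h_l)/2\pm\eta$.

By (10), $q^-(l)\le p_{i\to a}\le q^+(l)$ at all times of $I$. Moreover $\sum_lq^-(l)\le N$, and $w\le4s\eta+6\delta\le5s\eta\le1$.

Let $B_0$ be the set of variables of the exceptional clauses of $G_0,\dots,G_j$. For a literal $l$ of a free variable $i\notin T_t\cup B_0$, let $\Sigma^t_l$ be the sum of the new messages to $i$ from the clauses $a\ni l$ outside $A'$. By (11), each of these messages is at most $\tau$. We claim that there are numbers $e_l\ge0$, independent of $t$, such that

$$S_l(q^-)-e_l\le\Sigma^t_l\le S_l(q^+)+e_l,\qquad\sum_le_l\le\delta^5\bar n, \tag{12}$$

where $S_l$ is computed in $G_j$.

*Step 3: proof of (12).* The message of a clause of generation $j$ outside $A'$ lies between its terms in $S_l(q^-)$ and $S_l(q^+)$. Three kinds of terms remain, and we charge an upper bound for each of them to $e_l$:

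1. terms of $S_l(q^-)$ from clauses of $A'$;
2. terms of $\Sigma^t_l$ from clauses of generation $g<j$;
3. terms of $S_l(q^-)$ from fake clauses.

The first kind costs at most $10\tau\beta$ in total.

A nonzero term of the other two kinds comes from a marked clause $b\in G_g$, $g\le j$, which was deleted or inserted. This clause is not exceptional, since $i\notin B_0$. It is alive at the start of $I$. For fake clauses this holds because $q^-$ vanishes on true literals.

Suppose first that $|b\cap X|<s_g/1000$. Then at least $r_b-s_g/1000$ variables of $b$ are free and outside $X$. Each of them other than $i$ contributes a factor at most $e^{-1/2}$. So the term is at most $e^{1+s_g/2000-r_b/2}$. Charge this amount to each of the at most $10s_g$ literals of $b$. By Lemma 3, the total is at most $\sum_{g\le j}e^{-s_g/400}\bar n$.

By (1), the clauses $b\in G_g$ with $|b\cap X|\ge s_g/1000$ number $O(\kappa/s_g)$, with an absolute implied constant. For terms of the second kind, (11) lets us charge $\tau_g$ to at most $10s_g$ literals. For terms of the third kind, we charge $\tau$ to the at most $10s$ literals of the regular descendant in $G_j$. The total is

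$$O(\kappa)\sum_{g\le j}\big(\tau_g+\tau s/s_g\big)=O(\tau\kappa).$$

The three totals add up to less than $\delta^5\bar n$, which proves (12).

*Step 4: conclusion.* Let $B'$ consist of $B_0$, the variables with a literal satisfying $e_l>\delta$, and the variables excluded by Lemma 1(v). Then

$$|B'|\le2e^{-s/400}\bar n+\delta^4\bar n+4s^4\delta^4\bar n\le\epsilon\beta .$$

For every free variable outside $T_t\cup B'$, (12) and Lemma 1(v) give

$$|\Sigma^t_l-\Sigma^t_{\bar l}|\le3cw+4\delta\le15s^3\eta+4\delta\le s^4\eta .$$

Thus $A'$, $B'$ and zero reference fields witness that the new family is $s^4\eta$-tame. ∎
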